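# A GEOMETRIC CRITERION FOR THE REGULARITY OF POINTWISE STATE CONSTRAINTS IN SEMILINEAR ELLIPTIC BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control problems for monotone semilinear elliptic equations in a Lipschitz domain. The control is subject to bounds and acts on an open set $\Gamma_c$, through a flux whose derivative with respect to the control is positive. Two-sided state constraints are imposed on a compact set $K$ of at least two points, equalities being allowed at isolated points. If the domain is planar and $\Gamma_c$ and $K$ lie on complementary arcs of one boundary curve, we prove that a feasible control satisfies Robinson's constraint qualification unless it is the only feasible control. For finite $K$, the second order necessary conditions then hold with every multiplier. In every other configuration we construct a problem that satisfies Slater's condition and whose unique global solution has no Lagrange multiplier.

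**Key words.** Boundary control, semilinear elliptic equations, state constraints, constraint qualifications, total positivity

**AMS subject classifications.** 49K20, 35J25, 90C46

## 1. Introduction

Casas and Tröltzsch [7] derived first and second order necessary conditions for semilinear elliptic boundary control problems with finitely many state constraints. They assume that the gradients of the active constraints are linearly independent on a set where the optimal control stays away from its bounds. They observe that such a hypothesis is hard to verify, because it involves the unknown solution and its active set, and they regard this as unavoidable. Here we ask when it can be avoided for constraints on point values of the state, which form their Example 3.

Later work has weakened the hypothesis, but still imposes it at the solution. Casas and Mateos [5] keep the assumption of [7], and Bonnans and Zidani [3] use a strict qualification condition. Wachsmuth [19] needs only Robinson's condition. His multiplier depends on the critical direction, and he shows that in general it must. For infinitely many constraints one assumes a linearized Slater condition at the solution; see [6] for a recent example. Perturbation arguments, as in Bonnans and Casas [1], give multipliers for almost every level of an inequality constraint, but do not decide a given level. Two cases are easy: linear state equations, by convexity, and one-sided constraints, by the maximum principle. We know of no counterpart of Slater's theorem for equalities or two-sided constraints with a general monotone nonlinearity.

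We show that the answer depends on the position of the control set $\Gamma_c$ and the constraint set $K$. Suppose that the domain is planar and that these sets lie on complementary arcs of one boundary curve. Then, under the monotonicity assumptions (2.2), the existence of two feasible controls implies Robinson's condition at all feasible controls. No smallness or convexity of the nonlinearity is required, and $K$ may be infinite as long as equalities occur only at isolated points. The feasible set is contractible if it is not empty. For finite $K$, the second order conditions of [7] hold with every multiplier. In every other configuration with at least two constraint points, there are problems satisfying Slater's condition whose feasible set is disconnected and whose solution has no multiplier.

The main tool is the total positivity of the Green function between two boundary arcs. This phenomenon is known. Ingerman and Morrow [10] proved it for the Dirichlet-to-Neumann kernel of a smooth simply connected region, and Fomin [9] for planar hitting probabilities. We prove the strict version that we need, for Lipschitz domains and bounded coefficients. The counting of sign changes is classical (Karlin [12]), and it has been applied to switching points in linear parabolic control (Karafiat [11]). Our contribution is to use it for two different operators at once: the linearization at a control, and the operator that governs the difference of two states. Their Green functions obey the same sign rules, and this replaces convexity.

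Sections 2 and 3 introduce the equation and the control problem, and section 4 establishes the sign rules. First and second order conditions are derived in sections 5 and 6. Section 7 describes the feasible and attainable sets. The counterexamples and the final classification are in section 8.

Unlike [7], we allow a monotone nonlinearity in the interior as well. The positive results include the equation of [7]. So do the counterexamples in dimension $n\ge3$, and in the plane when $\Gamma_c$ contains a whole boundary curve. The remaining planar counterexamples use the interior term, and we do not decide whether it can be removed from them.

## 2. State Equation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with Lipschitz boundary $\Gamma$. For $u\in L^\infty(\Gamma)$ consider

$$-\Delta y+y+a(x,y)=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y,u)\ \text{ on }\Gamma. \tag{2.1}$$

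The functions $a$ and $b$ are measurable in $x$ and of class $C^2$ in the other variables. Their first and second derivatives are bounded, uniformly in $x$, on bounded sets of $(y,u)$. Moreover $a(\cdot,0)\in L^\infty(\Omega)$, $b(\cdot,0,0)\in L^p(\Gamma)$ with $n-1<p<\infty$, and

$$a_y\ge0,\qquad b_y\le0,\qquad b_u>0. \tag{2.2}$$

Equation (2.1) has a unique solution $y_u\in H^1(\Omega)\cap C^\alpha(\bar\Omega)$, which is bounded in this space when $u$ is bounded. The map $u\mapsto y_u$ is of class $C^2$ from $L^\infty(\Gamma)$ to $H^1(\Omega)\cap C(\bar\Omega)$. For $a=0$ this is [7, Theorems 2.2 and 2.3], and the proofs are the same for $a\neq0$; see also [18, Chapter 4].

For nonnegative $q\in L^\infty(\Omega)$ and $\beta\in L^\infty(\Gamma)$, let $k=k_{q,\beta}$ be the Green function of

$$-\Delta z+(1+q)z=0\ \text{ in }\Omega,\qquad \partial_\nu z+\beta z=h\ \text{ on }\Gamma. \tag{2.3}$$

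Thus, for $x\in\bar\Omega$, $k(x,\cdot)$ is the solution with the Dirac measure at $x$ as datum. It belongs to $W^{1,1}(\Omega)$, and away from $x$ it is an $H^1$ solution of the homogeneous problem. We use the following standard facts; see [4], [8], [15], [17]. At the boundary they reduce to interior statements by a bi-Lipschitz flattening and a reflection.

- The function $k$ is symmetric, continuous and positive on $\bar\Omega\times\bar\Omega$ minus the diagonal, and $k(x,s)\to\infty$ as $s\to x$. It is nonincreasing in $q$ and $\beta$.
- The solution of (2.3) is $z(x)=\int_\Gamma k(x,s)h(s)\,dS(s)$, and $\|z\|_{C(\bar\Omega)}\le C\|h\|_{L^p(\Gamma)}$ with $C$ independent of $q$ and $\beta$.
- Nonnegative solutions of the homogeneous problem in a connected relatively open subset of $\bar\Omega$ satisfy Harnack's inequality on its compact subsets.

LEMMA 2.1. *Let $x_1,\dots,x_r\in\bar\Omega$ be distinct and let $\varphi=\sum_i c_ik(x_i,\cdot)$ with $c\ne0$. Then $\varphi$ does not vanish identically on any nonempty open subset of $\Gamma\setminus\{x_1,\dots,x_r\}$.*

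*Proof.* Otherwise both Cauchy data of $\varphi$ vanish there, so its extension by zero solves the differential equation across that part of $\Gamma$. Interior unique continuation for bounded potentials gives $\varphi=0$ in $\Omega\setminus\{x_1,\dots,x_r\}$. Hence $\sum_ic_i\delta_{x_i}=0$, a contradiction. □

Given $u_a\le u_b$ in $L^\infty(\Gamma)$, put $U_{ad}=\{u\in L^\infty(\Gamma):u_a\le u\le u_b\}$.

LEMMA 2.2. *For $u,\bar u\in U_{ad}$, the difference $y_u-y_{\bar u}$ solves* (2.3) *with some bounded $q,\beta\ge0$ and a function $h$ such that $\operatorname{sign}h=\operatorname{sign}(u-\bar u)$ a.e. The map $u\mapsto y_u$ is continuous from $U_{ad}$, with the $L^1$ norm, to $C(\bar\Omega)$, and its image is compact.*

*Proof.* With $z=y_u-y_{\bar u}$, take

$$q=\int_0^1a_y(\cdot,y_{\bar u}+tz)\,dt,\qquad \beta=-\int_0^1b_y(\cdot,y_{\bar u}+tz,u)\,dt,$$

and $h=b(\cdot,y_{\bar u},u)-b(\cdot,y_{\bar u},\bar u)$. Continuity follows from $|h|\le C|u-\bar u|$.

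Any sequence in $U_{ad}$ has a subsequence $u_l$ such that $y_{u_l}\to y$ uniformly and weakly in $H^1(\Omega)$, and $b(\cdot,y_{u_l},u_l)\rightharpoonup v$ in $L^p(\Gamma)$. Then $b(\cdot,y,u_a)\le v\le b(\cdot,y,u_b)$. By (2.2), $v=b(\cdot,y,u)$ for some $u\in U_{ad}$, and so $y=y_u$. □

## 3. The Control Problem

A *configuration* consists of $\Omega$, a nonempty relatively open set $\Gamma_c\subset\Gamma$, and a compact set $K\subset\bar\Omega$ with at least two points. We assume that $u_a<u_b$ a.e. on $\Gamma_c$ and $u_a=u_b$ a.e. on $\Gamma\setminus\Gamma_c$.

Let $y_a\le y_b$ belong to $C(K)$. We assume that every point of $K_0=\{x\in K:y_a(x)=y_b(x)\}$ is isolated in $K$. Then $K_0$ is finite and $K\setminus K_0$ is compact. The problem is

$$(\mathrm P)\quad\left\{\begin{array}{l}\text{Minimize } J(u)=\displaystyle\int_\Omega f(x,y_u)\,dx+\int_\Gamma g(x,y_u,u)\,dS\\[2mm] u\in U_{ad},\qquad y_a(x)\le y_u(x)\le y_b(x)\ \ \forall x\in K.\end{array}\right.$$

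As in [7], $f$ and $g$ are measurable in $x$ and of class $C^2$ in the other variables. On bounded sets of $(y,u)$, they and their derivatives up to order two have integrable majorants. Then $J$ is of class $C^2$ on $L^\infty(\Gamma)$. By the *data* we mean $a,b,f,g$ and the four bounds.

We write $\mathcal F$ for the set of feasible controls. Local solutions are understood in the $L^\infty$ sense. *Slater's condition* means that $y_a<y_u<y_b$ on $K$ for some $u\in U_{ad}$.

We call the configuration *separated* if $n=2$, the set $K$ is contained in one component $\Gamma_0$ of $\Gamma$, and $\Gamma_c$ is contained in one component $\Sigma$ of $\Gamma_0\setminus K$. The domain may have holes.

EXAMPLE 1. Finitely many constraints $f_i(y_u(x_i))=0$ or $f_i(y_u(x_i))\le0$, with $f_i'\ne0$, can be written as in (P). Since the states are uniformly bounded, a missing bound can be replaced by a large constant.

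EXAMPLE 2. A rectangle controlled on one open side, with the state constrained on any compact part of the other three sides, is a separated configuration.

Put $G(u)=y_u|_K$ and $\mathcal Y=\{v\in C(K):y_a\le v\le y_b\}$. Let $\bar u\in\mathcal F$ have the state $\bar y$, and evaluate all derivatives of the data at $(\bar y,\bar u)$. Let $\bar k$ be the Green function for $q=a_y$ and $\beta=-b_y$. Then $G'(\bar u)h=z_h|_K$, where

$$z_h(x)=\int_\Gamma\bar k(x,\cdot)\,b_u\,h\,dS.$$

We call $\bar u$ *regular* if it satisfies Robinson's condition

$$0\in\operatorname{int}Z,\qquad Z=G(\bar u)+G'(\bar u)(U_{ad}-\bar u)-\mathcal Y\subset C(K). \tag{3.1}$$

A *multiplier* is a real Borel measure $\mu$ on $K$ such that

$$\operatorname{supp}\mu^+\subset\{\bar y=y_b\},\qquad\operatorname{supp}\mu^-\subset\{\bar y=y_a\}, \tag{3.2}$$

and such that the Lagrangian $\mathcal L(u)=J(u)+\int_KG(u)\,d\mu$ satisfies

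$$\mathcal L'(\bar u)(u-\bar u)=\int_\Gamma d\,(u-\bar u)\,dS\ge0\quad\forall u\in U_{ad}. \tag{3.3}$$

Here $d=\bar\varphi b_u+g_u$, and the adjoint state $\bar\varphi$ solves

$$-\Delta\bar\varphi+(1+a_y)\bar\varphi=f_y+\mu|_\Omega,\qquad\partial_\nu\bar\varphi=b_y\bar\varphi+g_y+\mu|_\Gamma.$$

We recall three consequences of (3.1); see [16], [20] and [2, sections 2.3 and 3.1].

- (R1) If $\bar u$ is a local solution, its set of multipliers is nonempty and bounded.
- (R2) The constraints remain solvable under sufficiently small $C^1$ perturbations of $G$.
- (R3) If $h\in U_{ad}-\bar u$ and $G(\bar u)+G'(\bar u)h\in\mathcal Y$, then $\operatorname{dist}_{L^\infty}(\bar u+th,\mathcal F)=o(t)$ as $t\downarrow0$.

LEMMA 3.1. *Let $\bar u\in\mathcal F$.*

(a) *If $\bar u$ is not regular, there is a measure $\mu\ne0$ satisfying* (3.2) *such that, with $\varphi=\int_K\bar k(x,\cdot)\,d\mu(x)$, we have $\bar u=u_a$ a.e. on $\{\varphi>0\}$ and $\bar u=u_b$ a.e. on $\{\varphi<0\}$.*

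(b) *If $\bar u$ is regular, there is $\hat u\in U_{ad}\setminus\{\bar u\}$ such that $G(\bar u)+G'(\bar u)(\hat u-\bar u)$ belongs to $\mathcal Y$ and lies strictly between the bounds on $K\setminus K_0$. Moreover $\mathcal F\ne\{\bar u\}$.*

*Proof.* (a) The set $Z$ is convex and contains $0$. If its restriction to $K_0$ has empty interior in $\mathbb R^{K_0}$, then a nonzero measure on $K_0$ annihilates $Z$. Otherwise $Z$ has interior points, because $\mathcal Y$ contains a translate of a ball of the subspace $\{v:v|_{K_0}=0\}$, and the Hahn–Banach theorem applies. In both cases some $\mu\neq0$ is nonnegative on $Z$. Varying the element of $\mathcal Y$ gives (3.2). Varying the control gives $\int_\Gamma\varphi\, b_u(u-\bar u)\,dS\ge0$ for all $u\in U_{ad}$, which is the remaining assertion.

(b) Let $u_0=(u_a+u_b)/2$ and $v_0=(y_a+y_b)/2$, and let $w_0$ be the element of $Z$ given by $(u_0,v_0)$. For small $t>0$, the function $-tw_0$ is the element of $Z$ given by some $(u_1,v_1)\in U_{ad}\times\mathcal Y$. Hence

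$$\hat u=\frac{u_1+tu_0}{1+t}\quad\text{satisfies}\quad G(\bar u)+G'(\bar u)(\hat u-\bar u)=\frac{v_1+tv_0}{1+t}.$$

If $\hat u=\bar u$, add to it a nonzero $h=(u_b-u_a)\theta$ with $\|\theta\|_\infty$ small and $z_h=0$ on the finite set $K_0$. The last assertion follows from (R3). □

## 4. Sign Rules for the Green Function

In this section the configuration is separated, and $k=k_{q,\beta}$ with arbitrary bounded $q,\beta\ge0$. The open arc $\Sigma$ and the closed arc $\Lambda=\Gamma_0\setminus\Sigma\supset K$ have the same two endpoints. We order both arcs starting from the same endpoint, and we identify $\Sigma$ with $(0,1)$ by normalized arc length.

A *partition* of $\Sigma$ consists of intervals $I_j=(t_{j-1},t_j)$ with $0=t_0\le\dots\le t_r=1$. Empty intervals are allowed. Signs $\sigma_j\in\{\pm1\}$ are *alternating* if $\sigma_{j+1}=-\sigma_j$.

On the Riemann sphere, $\bar\Omega$ lies in a closed topological disc bounded by $\Gamma_0$. Therefore, if $x>x'$ in $\Lambda$ and $s<s'$ in $\Sigma$, every path in $\bar\Omega$ from $x$ to $s$ meets every path in $\bar\Omega$ from $x'$ to $s'$.

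LEMMA 4.1. *Let $x_1<\dots<x_r$ in $\Lambda$ and $\varphi=\sum_ic_ik(x_i,\cdot)$. Suppose that $\varphi$ takes nonzero values of alternating sign at points $s_1<\dots<s_l$ of $\Sigma$. Then there are $i_1<\dots<i_l$ with $c_{i_j}\varphi(s_j)>0$. In particular, $\varphi$ changes sign at most $r-1$ times on $\Sigma$.*

*Proof.* Choose disjoint closed subarcs $\Lambda_i\subset\Lambda$ containing $x_i$, and let $z$ solve (2.3) with $h=\sum_ic_i\chi_{\Lambda_i}/|\Lambda_i|$. If the subarcs are short, then $z(s_j)$ has the sign of $\varphi(s_j)$.

Let $D_j$ be the component of $\{x\in\bar\Omega:z(x)\ne0\}$ that contains $s_j$. It is relatively open and path connected. The function $z\chi_{D_j}$ belongs to $H^1(\Omega)\cap C(\bar\Omega)$, as one sees by truncating $|z|$ at a level tending to zero. Testing (2.3) with it gives

$$\int_{\Gamma\cap D_j}hz\,dS\ge\int_{\Omega\cap D_j}(|\nabla z|^2+z^2)\,dx>0.$$

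Thus $D_j$ meets some $\Lambda_{i_j}$ with $c_{i_j}z(s_j)>0$. Since the signs alternate, $D_j\cap D_{j+1}=\emptyset$ and $i_j\ne i_{j+1}$. The crossing property above excludes $i_j>i_{j+1}$. □

THEOREM 4.2. *If $x_1<\dots<x_r$ in $\Lambda$ and $s_1<\dots<s_r$ in $\Sigma$, then*

$$\det\,[k(x_i,s_j)]_{i,j=1}^r>0. \tag{4.1}$$

*Proof.* The case $r=1$ is the positivity of $k$. Let $r\ge2$ and assume the result for smaller orders.

Suppose that the determinant is zero. Then some $\varphi=\sum_ic_ik(x_i,\cdot)$ with $c\neq0$ vanishes at $s_1,\dots,s_r$. By Lemmas 2.1 and 4.1, on each side of $s_j$ there is an interval where $\varphi$ keeps a weak sign and has a nowhere dense zero set. Call $s_j$ *touching* if these two signs agree, and let $e$ be the number of touching points. Lemma 4.1 gives $e\ge1$.

Put $e'=\min\{e,r-1\}$. By the induction hypothesis, a combination $\psi$ of the $k(x_i,\cdot)$ can be given arbitrary values at $e'$ touching points. Give it there the sign opposite to that of $\varphi$ nearby. For small $\epsilon>0$, the function $\varphi+\epsilon\psi$ changes sign at least twice near each of these points, and at least once near each of the $r-e$ points that are not touching. Since $r-e+2e'\ge r$, this contradicts Lemma 4.1.

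The matrix is therefore invertible. We can now choose $c$ such that $\varphi(s_r)=1$ and $\varphi(s_j)=(-1)^{r-j}\epsilon$ for $j<r$. Lemma 4.1 gives $c_r>0$. As $\epsilon\downarrow0$, Cramer's rule shows that $c_r$ tends to the leading minor of order $r-1$ divided by the determinant. Hence the determinant is positive. □

If all minors of a square matrix $M$ are positive, then the entries of $M^{-1}$ have the signs $(-1)^{i+j}$. Consequently, for alternating signs $\sigma_j$,

$$\sigma_i(Mc)_i\ge0\ \ \forall i\quad\Longrightarrow\quad\sigma_jc_j\ge0\ \ \forall j. \tag{4.2}$$

We deduce one rule for states and one for adjoint states.

LEMMA 4.3. *Let $x_1<\dots<x_r$ in $\Lambda$, let $I_1,\dots,I_r$ be a partition of $\Sigma$, and let $\sigma_j$ be alternating. Let $z$ solve* (2.3)*, where $h\in L^\infty(\Gamma)$ vanishes outside $\Sigma$. If $\sigma_jh\ge0$ on $I_j$ and $\sigma_jz(x_j)\le0$ for all $j$, then $h=0$.*

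*Proof.* Suppose that $h\ne0$. Delete the indices for which $h=0$ a.e. on $I_j$. Then merge consecutive remaining intervals that have the same sign, keeping one of their points $x_j$. We obtain ordered sets $I_j$ with the same sign properties, on none of which $h$ vanishes identically.

By (4.1) and the multilinearity of determinants, all minors of $M_{ij}=\int_{I_j}k(x_i,\cdot)|h|\,dS$ are positive. Since $z(x_i)=(M\sigma)_i$, the vector $c=-\sigma$ contradicts (4.2). □

LEMMA 4.4. *Let $\mu\ne0$ be a measure on $\Lambda$ such that $\mu^+$ and $\mu^-$ have disjoint supports, and let $\varphi=\int k(x,\cdot)\,d\mu(x)$. Then there are a partition $I_1,\dots,I_r$, alternating signs $\sigma_j$ and points $x_1<\dots<x_r$ such that $\sigma_j\varphi>0$ a.e. on $I_j$ and $x_j\in\operatorname{supp}(\sigma_j\mu)^+$.*

*Proof.* The two supports are at positive distance. Hence $\mu=\sum_{i=1}^N\tau_i\mu_i$, where the signs $\tau_i$ alternate and the $\mu_i$ are nonzero positive measures with ordered disjoint supports.

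For $s_1<\dots<s_N$ in $\Sigma$, all minors of $M_{ji}=\int k(x,s_j)\,d\mu_i(x)$ are positive, and $(M\tau)_j=\varphi(s_j)$. Thus $\varphi$ has at most $N-1$ zeros in $\Sigma$. Cutting $\Sigma$ where $\varphi$ changes sign defines the $I_j$ and $\sigma_j$, with $r\le N$.

If $r=N$, choose $s_j\in I_j$; then (4.2) gives $\tau=\sigma$. If $r<N$, then $\sigma$ equals either $(\tau_1,\dots,\tau_r)$ or $(\tau_2,\dots,\tau_{r+1})$. In both cases we take the $x_j$ in the supports of the corresponding $\mu_i$. □

## 5. First Order Necessary Optimality Conditions

Let the configuration be separated. We say that $\bar u\in\mathcal F$ *alternates* if, for some $r\ge1$, there are points $x_1<\dots<x_r$ in $K$, a partition $I_1,\dots,I_r$ of $\Sigma$ and alternating signs $\sigma_j$ such that

$$\begin{cases}\bar u=u_a\text{ a.e. on }I_j\ \text{ and }\ \bar y(x_j)=y_b(x_j)&\text{if }\sigma_j=+1,\\ \bar u=u_b\text{ a.e. on }I_j\ \text{ and }\ \bar y(x_j)=y_a(x_j)&\text{if }\sigma_j=-1.\end{cases} \tag{5.1}$$

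This condition contains no coefficient of the equation. For that reason it can pass information from the linearized problem to the nonlinear one.

THEOREM 5.1. *Let the configuration be separated and let $\bar u\in\mathcal F$. The following statements are equivalent:*

(i) *$\bar u$ is not regular;*

(ii) *$\bar u$ alternates;*

(iii) *$\mathcal F=\{\bar u\}$.*

*Proof.* Assume (i), and take $\mu$ from Lemma 3.1(a). By (3.2), a common point of the supports of $\mu^+$ and $\mu^-$ would belong to $K_0$. Being isolated, it would be an atom of both measures, which is impossible. Lemma 4.4, applied to $\bar k$, now gives (5.1).

Assume (ii), and let $u\in\mathcal F$. By Lemma 2.2, $z=y_u-\bar y$ solves a problem (2.3) in which $h$ has the sign of $u-\bar u$. So $h$ vanishes outside $\Sigma$. From (5.1) we get $\sigma_jh\ge0$ on $I_j$ and $\sigma_jz(x_j)\le0$. Lemma 4.3, applied to the Green function of this second problem, gives $h=0$. Hence $u=\bar u$.

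Finally, (iii) implies (i) by Lemma 3.1(b). □

We note for later use that the implications (i) ⇒ (ii) ⇒ (iii) remain valid when $\Gamma_c$ is empty.

THEOREM 5.2. *Let the configuration be separated, and assume that* (P) *has more than one feasible control. Then every local solution has a nonempty bounded set of multipliers.*

*The assumption holds under Slater's condition. It also holds if some feasible control is not bang-bang with finitely many switching points. If $K$ has $m$ points, it suffices that some feasible control is not bang-bang with at most $m-1$ switching points.*

*Proof.* The first assertion follows from Theorem 5.1 and (R1). Each of the sufficient conditions provides a feasible control that does not alternate. □

The same equivalence excludes spurious stationary points in uniform approximation.

COROLLARY 5.3. *Let the configuration be separated, let $y_d\in C(K)$ and put $\Phi(u)=\max_K|y_u-y_d|$. Suppose that $\bar u\in U_{ad}$, that $\Phi(\bar u)>0$, and that $\Phi'(\bar u;u-\bar u)\ge0$ for all $u\in U_{ad}$. Then $\bar u$ is the unique global minimizer of $\Phi$ on $U_{ad}$.*

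*Proof.* Take the state bounds $y_d\pm\Phi(\bar u)$. If $\bar u$ were regular, Lemma 3.1(b) and the convexity of the norm would give $\Phi'(\bar u;\hat u-\bar u)<0$. Thus $\mathcal F=\{\bar u\}$. □

## 6. Second Order Necessary Optimality Conditions

Let $K=\{x_1,\dots,x_m\}$, and let $\mu=\sum_j\mu_j\delta_{x_j}$ be a multiplier at $\bar u$. As in [7, (5.2)], a direction $h\in L^\infty(\Gamma)$ is *critical* if

$$\begin{aligned}&h\ge0\text{ on }\{\bar u=u_a\},\qquad h\le0\text{ on }\{\bar u=u_b\},\qquad dh=0\ \text{ a.e.},\\ &z_h\ge0\text{ on }K\cap\{\bar y=y_a\},\qquad z_h\le0\text{ on }K\cap\{\bar y=y_b\},\qquad\mu_jz_h(x_j)=0\ \ \forall j.\end{aligned} \tag{6.1}$$

The computation of [7, Theorems 3.1 and 3.2] gives

$$\begin{aligned}\mathcal L''(\bar u)h^2={}&\int_\Omega(f_{yy}-\bar\varphi a_{yy})z_h^2\,dx+\int_\Gamma(g_{yy}+\bar\varphi b_{yy})z_h^2\,dS\\&+\int_\Gamma\big[2(g_{yu}+\bar\varphi b_{yu})z_hh+(g_{uu}+\bar\varphi b_{uu})h^2\big]\,dS.\end{aligned} \tag{6.2}$$

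Once a multiplier exists, the argument below also covers smooth domains of any dimension. For this we use a theorem of Li [14, Theorem 1.1]: if $\Gamma$ is of class $C^{1,1}$, the boundary zero set of a nontrivial local $H^1$ solution of (2.3) with $h=0$ has Hausdorff dimension at most $n-2$.

THEOREM 6.1. *Let $K$ be finite, and assume that the configuration is separated or that $\Gamma$ is of class $C^{1,1}$. Let $\bar u$ be a local solution and let $\mu$ be any multiplier at $\bar u$. Then $\mathcal L''(\bar u)h^2\ge0$ for every critical direction $h$. If there is a nonzero critical direction, the multiplier is unique.*

*Proof.* The functions $\gamma_j=\bar k(x_j,\cdot)b_u$ are linearly independent on every subset of $\Gamma_c$ of positive measure. This follows from (4.1) in the first case, and from Lemma 2.1 and Li's theorem in the second.

Let $h\ne0$ be critical. We adapt the proof of [7, Theorem 5.2], placing the corrections on the set $\{h\neq0\}$. The sets

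$$E_l=\{s\in\Gamma_c:h(s)\ne0,\ u_a(s)\le\bar u(s)+h(s)/l\le u_b(s)\}$$

increase to $\{h\ne0\}$, up to a null set. Fix $l_0$ with $|E_{l_0}|>0$. By independence there are $\theta_i\in L^\infty(\Gamma)$, vanishing outside $E_{l_0}$, such that $\int_\Gamma\gamma_jh\theta_i\,dS=\delta_{ij}$. For $l\ge l_0$ put

$$e_{l,i}=\int_{\Gamma\setminus E_l}\gamma_ih\,dS,\qquad h_l=h\Big(\chi_{E_l}+\sum_ie_{l,i}\theta_i\Big).$$

Then $G'(\bar u)h_l=G'(\bar u)h$, and $e_{l,i}\to0$ as $l\to\infty$.

Fix $l$ so large that $\|\sum_ie_{l,i}\theta_i\|_\infty\le1/2$. The implicit function theorem gives functions $\rho_i(t)=O(t^2)$ such that

$$u_t=\bar u+th_l+h\sum_i\rho_i(t)\theta_i\quad\text{satisfies}\quad G(u_t)=G(\bar u)+tG'(\bar u)h.$$

For small $t>0$ we have $u_t-\bar u=\zeta_th$ with $0\le\zeta_t\le\chi_{E_l}/l$, so $u_t\in U_{ad}$. By (6.1), $u_t$ is feasible, $\int_KG(u_t)\,d\mu$ is constant, and $\mathcal L'(\bar u)(u_t-\bar u)=0$. Therefore

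$$0\le J(u_t)-J(\bar u)=\mathcal L(u_t)-\mathcal L(\bar u)=\tfrac12t^2\mathcal L''(\bar u)h_l^2+o(t^2).$$

The $h_l$ are uniformly bounded and converge to $h$ a.e., so $z_{h_l}\to z_h$ uniformly. Passing to the limit in (6.2) proves the inequality.

Let $\mu'$ be another multiplier, with associated function $d'$. Conditions (6.1) give $J'(\bar u)h=0$. Hence $\int_\Gamma d'h\,dS=\sum_j\mu_j'z_h(x_j)\le0$, while $d'h\ge0$ a.e. by (3.3). Thus $d'=d=0$ a.e. on $\{h\ne0\}$. Since $d'-d=\sum_j(\mu_j'-\mu_j)\gamma_j$, we get $\mu'=\mu$. □

In a separated configuration, the conclusions of [7, Theorems 4.1 and 5.2] therefore hold for these point constraints as soon as there are two feasible controls. This includes bang-bang solutions with active state constraints, for which the regularity assumption of [7] always fails.

## 7. The Feasible Set and the Attainable Set

Theorem 5.1 also gives (P) some topological properties of a convex problem.

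THEOREM 7.1. *If the configuration is separated and $\mathcal F\neq\emptyset$, then $\mathcal F$ is contractible in the $L^1$ topology.*

*Proof.* We may assume that some $y_d\in\mathcal Y$ does not belong to $G(U_{ad})$. If $K$ is infinite, this holds because $G(U_{ad})$ is compact and $\mathcal Y$ is not. If $K$ is finite, we add to $K$ a point of $\Lambda$, with bounds so large that no state reaches them.

The sets $\mathcal Y_\delta=y_d+\delta(\mathcal Y-y_d)$, $0<\delta\le1$, increase with $\delta$. They are defined by bounds $y_a^\delta\le y_b^\delta$ which coincide exactly on $K_0$. For $\tau\in[0,1]$ and $u\in\mathcal F$, put

$$U(\tau,u)=\{w\in U_{ad}:w=u\text{ a.e. on }(\tau,1)\}.$$

This set is again defined by pointwise bounds. By Lemma 2.2 there is a least $\delta=\delta(\tau,u)$ for which $G(U(\tau,u))$ meets $\mathcal Y_\delta$, and $\delta(\tau,u)\ge\delta_0>0$ uniformly.

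Consider the constraints $w\in U(\tau,u)$ and $y_d+(G(w)-y_d)/\delta\in\mathcal Y$ for this least $\delta$. A solution cannot be regular, since (R2) would then allow a smaller $\delta$. By Theorem 5.1 it alternates and is unique. Call it $H(\tau,u)$. Then $H(\tau,u)\in\mathcal F$, $H(0,u)=u$, and $H(1,u)$ does not depend on $u$.

It remains to prove that $H$ is continuous. Let $(\tau_l,u_l)\to(\tau,u)$, and put $w_l=H(\tau_l,u_l)$ and $\delta_l=\delta(\tau_l,u_l)$. Consecutive alternation points of $w_l$ stay a fixed positive distance apart. This is clear if one of them lies in $K_0$. Otherwise, the equicontinuous functions $G(w_l)-y_a^{\delta_l}$ vanish at one of them and are at least $\delta_0\min_{K\setminus K_0}(y_b-y_a)$ at the other.

Hence the number of alternation points is bounded. Along a subsequence this number and the signs are constant, while the points, the partitions and the $\delta_l$ converge, say $\delta_l\to\delta$. Then $w_l$ converges in $L^1$ to some $w\in U(\tau,u)$ with $G(w)\in\mathcal Y_\delta$, and $w$ alternates for these bounds. By Theorem 5.1 it is the only such control. Since $\delta(\tau,u)\le\delta$, we conclude that $w=H(\tau,u)$. The argument applies to every subsequence, so $H$ is continuous. □

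Now let $K=\{x_1<\dots<x_m\}$ and $\mathcal A=G(U_{ad})\subset\mathbb R^m$. Let $\mathcal B$ be the set of controls in $U_{ad}$ which, for some partition $I_1,\dots,I_{m+1}$, equal $u_a$ on the odd intervals and $u_b$ on the even ones. It is compact in $L^1(\Gamma)$. For linear equations, the next result is an instance of the classical theory of Markov's moment problem [13].

THEOREM 7.2. *Let the configuration be separated and let $K$ have $m$ points. Then $G:\mathcal B\to\mathcal A$ is a homeomorphism, and $\mathcal A$ is homeomorphic to a closed $m$-ball. If $c\in\operatorname{int}\mathcal A$, every feasible control for the equality constraints $G(u)=c$ is regular. If $c\in\partial\mathcal A$, there is exactly one feasible control.*

*Proof.* Let $u,u'\in\mathcal B$ satisfy $G(u)=G(u')$. We may assume that their first partition points satisfy $t_1\le t_1'$. Then $u-u'$ vanishes on the first interval of the partition of $u$, and has alternating weak signs on the other $m$ intervals. Lemmas 2.2 and 4.3 give $u=u'$.

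Given $c\in\mathcal A$, choose $x_*\in\Lambda$ with $x_1<x_*<x_2$. By Lemma 2.2, some $\bar u$ maximizes $y_u(x_*)$ subject to $u\in U_{ad}$ and $G(u)=c$. Let $M$ be the maximum, and add the constraint $M\le y_u(x_*)\le M+1$. By (R2), $\bar u$ is not regular for the enlarged system, so it alternates with $r\le m+1$. If $r\le m$, then $\bar u\in\mathcal B$ whatever its first sign is. If $r=m+1$, the second alternation point is $x_*$, where only the lower bound is active. Then $\sigma_1=+1$, and again $\bar u\in\mathcal B$. Thus $G:\mathcal B\to\mathcal A$ is a continuous bijection, hence a homeomorphism.

The set $\mathcal B$ does not depend on $a$ and $b$. Let $G_0$ and $\mathcal A_0$ correspond to $a=0$ and $b=u$. Then $\mathcal A_0$ is compact and convex. For this linear equation and equality constraints, (3.1) says that $G_0(\bar u)\in\operatorname{int}\mathcal A_0$. The control $(u_a+u_b)/2$ does not alternate, so $\mathcal A_0$ is a convex body, and $\mathcal A$ is homeomorphic to it.

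For equality constraints, alternation is a property of the control alone. Hence, by Theorem 5.1, $u\in\mathcal B$ alternates if and only if $G_0(u)\in\partial\mathcal A_0$. By invariance of domain this is equivalent to $G(u)\in\partial\mathcal A$. Another application of Theorem 5.1 completes the proof. □

## 8. Necessity of the Geometric Condition

The configuration is now arbitrary. For four distinct points $x_1,x_2\in K$ and $s_1,s_2\in\Gamma_c$, put

$$D(q,\beta)=\det\,[k_{q,\beta}(x_i,s_j)]_{i,j=1}^2.$$

Suppose that $D$ takes both signs. We construct a counterexample from an equation that follows one linear operator for small states and the other for large states.

LEMMA 8.1. *Assume that $D(q_0,\beta_0)>0>D(q_1,\beta_1)$. Then there are data, with $u_b=-u_a=\chi_{\Gamma_c}$ and*

$$J(u)=\frac N2\int_\Omega y_u^2\,dx+\frac12\int_\Gamma u^2\,dS,$$

*such that Slater's condition holds and* (P) *has a unique global solution, which is isolated in $\mathcal F$ for the $L^1$ norm and has no multiplier. The derivative $a_y$ lies between $q_0$ and $q_1$, and $-b_y$ lies between $\beta_0$ and $\beta_1$. If $q_0=q_1=0$, then $a=0$.*

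*Proof.* Write $k_i=k_{q_i,\beta_i}$ and $\rho=k_0(x_1,\cdot)/k_0(x_2,\cdot)$. Let $V\subset\Gamma_c\setminus\{x_1,x_2,s_2\}$ be a connected open neighborhood of $s_1$ such that both determinant inequalities persist when $s_1$ varies in $V$. In particular, $\rho>\rho(s_2)$ on $V$.

By Lemma 2.1, $\rho(V)$ is a nondegenerate interval. Choose $\lambda$ in its interior such that $\Gamma\cap\{\rho=\lambda\}$ has measure zero; this excludes only countably many values. Put

$$\varphi=k_0(x_1,\cdot)-\lambda k_0(x_2,\cdot),\qquad\bar u=-\chi_{\Gamma_c}\operatorname{sign}\varphi.$$

After moving $s_1$ within $V$, we have $\varphi(s_1)>0>\varphi(s_2)$. The closures of $V\cap\{\varphi>0\}$ and $V\cap\{\varphi<0\}$ cover the connected set $V$, so they have a common point $s_0\in V$.

Take $\theta\in C^\infty(\mathbb R)$ with $\theta(t)=t$ for $|t|\le1$, $0\le\theta'\le1$ and $|\theta|\le2$. With $\theta_\epsilon(y)=\epsilon\theta(y/\epsilon)$, define

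$$\begin{aligned}a(x,y)&=q_1y+(q_0-q_1)\theta_\epsilon(y),\\ b(x,y,u)&=u-\bar u(x)-\beta_1y-(\beta_0-\beta_1)\theta_\epsilon(y).\end{aligned}$$

Then (2.2) holds and $y_{\bar u}=0$. A state with $\|y_u\|_\infty\le\epsilon$ solves (2.3) with $q_0$, $\beta_0$ and $h=u-\bar u$. Therefore

$$y_u(x_1)-\lambda y_u(x_2)=\int_\Gamma|\varphi|\,|u-\bar u|\,dS>0\quad\text{if }u\in U_{ad}\setminus\{\bar u\},\ \|y_u\|_\infty\le\epsilon. \tag{8.1}$$

Next we construct a Slater point. Since $D(q_1,\beta_1)<0$, there is $\gamma>0$ such that $k_1(\cdot,s_1)-\gamma k_1(\cdot,s_2)$ is negative at $x_1$ and positive at $x_2$. Approximate the two Dirac measures by densities and multiply by a small constant. We obtain functions $0\le h_1,h_2\le1$, supported in $\Gamma_c\cap\{\varphi>0\}$ and $\Gamma_c\cap\{\varphi<0\}$ respectively, such that the solution $z$ of (2.3) with $q_1$, $\beta_1$ and $h=h_1-h_2$ satisfies $z(x_1)<0<z(x_2)$.

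The control $u^*=\bar u+h_1-h_2$ belongs to $U_{ad}$. The difference $y_{u^*}-z$ solves the linear problem with coefficients $q_1,\beta_1$ and with interior and boundary data of size $O(\epsilon)$. Hence we can fix $\epsilon$ so small that $y_{u^*}(x_1)<0<y_{u^*}(x_2)$. Set

$$y_b(x)=L|x-x_1|,\qquad y_a(x)=-L|x-x_2|.$$

For large $L$, the control $u^*$ satisfies Slater's condition. The control $\bar u$ is feasible, with active points $x_1$ and $x_2$ only.

Every feasible control has $y_u(x_1)\le0\le y_u(x_2)$. By (8.1), $\|y_u\|_\infty>\epsilon$ on $\mathcal F\setminus\{\bar u\}$, so $\bar u$ is isolated by Lemma 2.2. The uniform Hölder bound then gives $\|y_u\|_{L^2(\Omega)}\ge\epsilon'>0$ on $\mathcal F\setminus\{\bar u\}$. If $N\epsilon'^2>|\Gamma_c|$, then $\bar u$ is the unique global solution.

A multiplier would have the form $\mu_1\delta_{x_1}+\mu_2\delta_{x_2}$. We would have $d=\bar u+\bar\varphi$, with $\bar\varphi=\mu_1k_0(x_1,\cdot)+\mu_2k_0(x_2,\cdot)$. By (3.3), $\bar\varphi\ge1$ on $V\cap\{\varphi>0\}$ and $\bar\varphi\le-1$ on $V\cap\{\varphi<0\}$. This contradicts the continuity of $\bar\varphi$ at $s_0$. □

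The next two lemmas provide the change of sign.

LEMMA 8.2. *Assume that $\Gamma_c$ contains a simple closed curve, as it always does for $n\ge3$. For any distinct $x_1,x_2\in K$ there are $s_1,s_2\in\Gamma_c$ and coefficients $\beta_0,\beta_1$, arbitrarily close to $1$ in $L^\infty(\Gamma)$, such that $D(0,\beta_0)>0>D(0,\beta_1)$.*

*Proof.* Let $k=k_{0,1}$. The ratio $k(x_1,\cdot)/k(x_2,\cdot)$ is continuous from $\Gamma$ to $[0,\infty]$, and it takes the values $\infty$ and $0$ only at $x_1$ and $x_2$, respectively. It cannot be injective on a closed curve. So it takes a value $\lambda\in(0,\infty)$ at two distinct points $s_1,s_2\in\Gamma_c$, and then $D(0,1)=0$.

Let $\omega\in C(\Gamma)$ vanish near the four points. The difference $k_{0,1+t\omega}(\cdot,s_j)-k(\cdot,s_j)$ solves (2.3) with $q=0$, $\beta=1+t\omega$ and $h=-t\omega k(\cdot,s_j)$. Thus

$$\frac d{dt}k_{0,1+t\omega}(x_i,s_j)\Big|_{t=0}=-\int_\Gamma\omega\,k(x_i,\cdot)\,k(s_j,\cdot)\,dS.$$

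Using $k(x_1,s_j)=\lambda k(x_2,s_j)$, we obtain $\frac d{dt}D(0,1+t\omega)|_{t=0}=-\int_\Gamma\omega\varphi\psi\,dS$, where

$$\varphi=k(x_1,\cdot)-\lambda k(x_2,\cdot),\qquad\psi=k(x_2,s_2)k(s_1,\cdot)-k(x_2,s_1)k(s_2,\cdot).$$

By Lemma 2.1, the zero sets of $\varphi$ and $\psi$ are nowhere dense in $\Gamma$. Hence the derivative is nonzero for some $\omega$, and $D(0,1+t\omega)$ changes sign at $t=0$. □

LEMMA 8.3. *If $n=2$ and the configuration is not separated, there are four points and smooth $q_0,q_1\ge0$ such that $D(q_0,0)>0>D(q_1,0)$.*

*Proof.* Two disjoint pairs of points of $\bar\Omega$ can be joined by disjoint paths in $\bar\Omega$, unless they lie on one boundary curve and interlace there. Indeed, suppose that the first pair lies on a common boundary curve. Then we join it by an arc of that curve which misses the second pair. Otherwise we join it by a simple arc through $\Omega$ which misses the second pair. In neither case does the arc disconnect $\bar\Omega$.

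If $K\cup\Gamma_c$ is not contained in one boundary curve, choose $x_1,x_2,s_1,s_2$ not all on one curve. If it is, the failure of separation lets us choose them in the cyclic order $x_1,s_1,x_2,s_2$. In both cases, each of the two matchings between $\{x_1,x_2\}$ and $\{s_1,s_2\}$ is realized by disjoint paths. Exchanging $s_1$ and $s_2$ changes the sign of $D$. It therefore suffices to show that disjoint paths from $x_i$ to $s_i$ yield some $q$ with $D(q,0)>0$.

Let $V_1,V_2$ be connected relatively open neighborhoods of these paths in $\bar\Omega$, with disjoint closures. Let $\omega\ge0$ be smooth and vanish exactly on $\bar V_1\cup\bar V_2$. The functions $v_t=k_{t\omega,0}(x_1,\cdot)$, $t\geq0$, decrease with $t$.

The difference $v_0-v_t$ is a nonnegative solution in $V_1$ without a pole, and its value at $s_1$ is at most $v_0(s_1)$. By Harnack's inequality it is bounded near $x_1$, uniformly in $t$. Since $v_0$ is unbounded there, some $x'\in V_1\setminus\{x_1\}$ satisfies $v_t(x')\ge1$ for all $t$. Harnack's inequality in $V_1\setminus\{x_1\}$ gives $v_t(s_1)\ge c>0$.

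Testing the equation of $v_t$ with the constant $1$ gives $t\int_\Omega\omega v_t\,dx\le1$. Thus $v_t\to0$ a.e. on $\{\omega>0\}$ as $t\to\infty$. Let $\eta$ be smooth, equal to $0$ near $\bar V_1$ and to $1$ near $\bar V_2$. Testing with $\eta^2v_t$ and using dominated convergence, we find

$$\|\eta v_t\|_{H^1(\Omega)}^2\le\int_\Omega|\nabla\eta|^2v_t^2\,dx\longrightarrow0.$$

Harnack's inequality in $V_2$ now gives $v_t(s_2)\to0$.

The same argument applies with the indices exchanged. So the diagonal entries of the matrix stay away from zero while the others tend to zero, and $D(t\omega,0)>0$ for large $t$. □

We can now answer the question of the introduction.

THEOREM 8.4. *For a configuration $(\Omega,\Gamma_c,K)$ the following statements are equivalent, the data being those allowed in sections 2 and 3.*

(a) *The configuration is separated.*

(b) *For all data with more than one feasible control, every feasible control is regular.*

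(c) *For all data satisfying Slater's condition, every global solution has a multiplier.*

(d) *For all data, the feasible set is empty or connected in $L^1(\Gamma)$.*

*If $n\ge3$, or if $\Gamma_c$ contains a whole component of $\Gamma$, then* (b), (c) *and* (d) *fail already for data with $a=0$, $b_u=1$ and $\sup|b_y+1|$ as small as desired.*

*Proof.* Statement (a) implies the others by Theorems 5.1, 5.2 and 7.1. If (a) fails, then Lemma 8.2 or Lemma 8.3 gives the hypothesis of Lemma 8.1. The problem constructed there violates (c) and (d), and by (R1) it also violates (b). The last assertion follows from Lemmas 8.1 and 8.2. □
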